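# The price of unstable zeros in output feedback control of LTV systems over uncertain channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time linear time varying (LTV) plant is controlled from its output through a channel that multiplies the input by an unobserved i.i.d. gain of mean $\mu$ and variance $\sigma^2$. Let $c=\log(1+\mu^2/\sigma^2)$ be the channel capacity and $c_*$ the threshold for stabilization. We prove that, as $c\downarrow c_*$, the least state variance attainable by linear controllers of arbitrary memory and time variation is
$$\exp\Big(\frac{4\Lambda_p\Lambda_z+o(1)}{M^2(c-c_*)}\Big).$$
Here $M$ is the number of inputs, and $\Lambda_p$, $\Lambda_z$ are the sums of the positive Lyapunov exponents of the plant and of its zero dynamics. The result holds for square plants of relative degree one, under dichotomy assumptions and a nondegeneracy assumption on the Riccati equation at $c_*$. Among unstable, nonminimum phase, single-input plants of relative degree one, we verify the assumptions for generic time invariant plants and for a class of LTV plants. Under mild further conditions on the channel and the noise, a nonlinear controller keeps the variance polynomial in $1/(c-c_*)$. Linear control is then exponentially far from optimal.

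## I. Introduction

A central aim of networked control is to identify the properties of a plant that make it hard to control over an unreliable link. With state feedback, the answer is its instability. With output feedback, unstable zeros also matter, but their effect has mostly been computed for linear time invariant (LTI) controllers. This paper determines what they cost when that restriction is removed.

For a single-input LTI plant and state feedback, Elia [1] showed that the capacity of a fading channel must exceed $\sum\log|\lambda|^2$, the sum being over the unstable poles. Packet-drop links are treated in [2], [3]. Diwadkar and Vaidya [4] extended the necessary condition to LTV plants with $M$ inputs. Taking determinants in a Riccati inequality, they obtained the threshold bound $2\Lambda_p/M$. For LTI output feedback, unstable zeros generally raise the required capacity [1], [5]–[8].

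Time variation is known to circumvent zeros in other problems. Periodic controllers enlarge gain margins [9]. Over an additive noise channel they recover the state feedback threshold for continuous-time plants, with a loss of robustness [10]. For additive Gaussian channels, [11] gives a variance bound that diverges at the threshold but does not involve the zeros. Nonlinearity can also help. Optimal controllers for packet-drop links without acknowledgments are nonlinear in general [3], and nonlinear controllers outperform linear ones under multiplicative observation noise [12].

This paper makes two contributions. First, under Assumptions 2–4 below, we prove that the optimal linear cost satisfies
$$\lim_{c\downarrow c_*}(c-c_*)\log J_{\rm lin}=\frac{4\Lambda_p\Lambda_z}{M^2},\qquad c_*=\frac{2\Lambda_p}{M}\tag{1}$$
(Theorem 14). Thus the zeros do not move the threshold, but they make the cost diverge exponentially there. The lower bound covers every linear controller and holds even without measurement noise. Second, for nondegenerate channels and noises with bounded fourth moments, we construct a nonlinear controller of polynomial cost (Theorem 17). Erasure channels and Gaussian fading channels are nondegenerate. To our knowledge, neither (1) nor this separation was known, even for LTI plants.

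Several tools come from earlier work. Lemma 8 refines the determinant argument of [4]. Lemma 9 is a Bode-type conservation law in the spirit of [13]. Our observer combines unknown-input estimation [14] with variance-based triggering [15], and the nonlinear analysis uses a random-time drift argument as in [16].

Section II gives the model and the assumptions, and verifies them for two classes of plants. Section III proves the main results. Section IV contains examples, and Section V concludes.

## II. Preliminaries

Consider the system
$$x(t+1)=A(t)x(t)+\gamma(t)B(t)u(t)+w(t),\qquad y(t)=C(t)x(t)+v(t),\qquad t\ge0,\tag{2}$$
with $x\in\mathbb R^N$ and $u,y\in\mathbb R^M$. The coefficients are bounded, deterministic, defined for all $t\in\mathbb Z$, and known to the designer. We omit the argument $t$ where no confusion arises.

The variables $x(0),w(t),v(t),\gamma(t)$ are mutually independent. The first three have zero mean and bounded covariances. The covariances of $x(0)$ and $w(t)$ are uniformly positive definite, while $v$ may vanish. The gains $\gamma(t)$ are i.i.d. with mean $\mu\ne0$ and variance $\sigma^2>0$. Rescaling $u$, we take $\mu=1$ and write
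$$\gamma=1+\Delta,\qquad q=1-e^{-c}=\frac1{1+\sigma^2}.$$

**Definition 1 (Cost).** A *controller* gives $u(t)$ as a measurable function of $y(0),\dots,y(t)$. It is *linear* if $u(t)=\sum_{s\le t}K(t,s)y(s)$ for arbitrary deterministic matrices $K(t,s)$. Its cost is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}E|x(t)|^2 .$$
The infima over linear controllers and over all controllers are $J_{\rm lin}$ and $J_{\rm all}$.

A matrix sequence with transition matrix $\Phi$ is *stable* if $|\Phi(t+k,t)x|\le b\beta^{-k}|x|$, and *antistable* if $|\Phi(t+k,t)x|\ge b^{-1}\beta^k|x|$, for some $b>0$, $\beta>1$ and all $t$, $x$, $k\ge 0$. It forms a *uniformly observable* pair with $C$ if $\sum_{j<k_0}|C(t+j)\Phi(t+j,t)x|^2\ge\alpha|x|^2$ for some $k_0$, some $\alpha>0$, and all $t,x$.

**Assumption 2 (Plant).** The pair $(A,C)$ is uniformly observable, and $C(t+1)B(t)$ has a bounded inverse. As in [4], $A=\mathrm{diag}(A_u,A_s)$, with $A_u$ antistable of size $n\ge1$ and $A_s$ stable. With $x$, $w$, $B$ partitioned accordingly, $B_u'B_u$ is uniformly positive definite.

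Rescaling $y$, we take $C(t+1)B(t)=I$. Put
$$H(t)=C(t+1)A(t),\qquad Z(t)=A(t)-B(t)H(t).$$
The sequence $Z$ describes the zero dynamics. For a minimal LTI plant, its nonzero eigenvalues are the nonzero transmission zeros.

**Assumption 3 (Zero dynamics).** There is a bounded sequence $Q=[Q_u\ Q_s]$ with bounded inverse such that $Q(t+1)^{-1}Z(t)Q(t)=\mathrm{diag}(Z_u,Z_s)$, where $Z_u$ is antistable of size $m\ge1$ and $Z_s$ is stable. The limit
$$\Lambda_z=\lim_{T\to\infty}\frac1T\sum_{\tau=t}^{t+T-1}\log|\det Z_u(\tau)|$$
exists uniformly in $t$.

**Assumption 4 (Critical Riccati equation).**

(a) For some $c_*>0$, with $q_*=1-e^{-c_*}$, there is a bounded, uniformly positive definite sequence $P(t)$ such that
$$P(t)=A_u'P(t+1)A_c,\qquad A_c=A_u-q_*B_uG,\qquad G=(B_u'P(t+1)B_u)^{-1}B_u'P(t+1)A_u .$$

(b) Let $\mathcal L_t(X)=A_cXA_c'+q_*(1-q_*)B_uGXG'B_u'$. For some $k_0$ and $\alpha>0$,
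$$\mathcal L_{t+k_0-1}\circ\cdots\circ\mathcal L_t(X)\ge\alpha\,(\mathrm{tr}X)\,I\qquad\text{for all }t\text{ and all }X\ge0 .$$

(c) The pair $(Z_u,\hat G)$, with $\hat G=G\,[I_n\ 0]\,Q_u$, is uniformly observable.

Part (a) is the case of equality in the Riccati inequality of [4], applied to the antistable part. The map $\mathcal L_t$ propagates covariances under the feedback $u=-q_*Gx_u$ at capacity $c_*$. Part (b) says that this loop mixes all unstable modes. Part (c) says that the feedback depends on every unstable mode of the zero dynamics.

Taking determinants in (a) gives
$$\Lambda_p:=\lim_{T\to\infty}\frac1T\sum_{t<T}\log|\det A_u(t)|=\frac{Mc_*}2 .$$
Whenever Lyapunov exponents exist in the sense of [4], $\Lambda_p$ and $\Lambda_z$ are the sums of the positive exponents of $A$ and $Z$.

Replacing $x_u$ by $P^{1/2}x_u$ preserves the assumptions and changes costs by bounded factors. We therefore take $P=I$. Let $\Pi(t)$ be the orthogonal projection onto the range of $B_u(t)$, and let $\mathcal L_t^*$ be the adjoint of $\mathcal L_t$. Then
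$$B_uG=\Pi A_u,\quad A_u'(I-q_*\Pi)A_u=I,\quad (\det A_u)^2=e^{Mc_*},\quad \|A_u\|^2\le e^{c_*},\quad \mathcal L_t^*(I)=I,\tag{3}$$
and $GG'$ is uniformly positive definite.

Put $\varepsilon=c-c_*$. Unless stated otherwise, $\varepsilon$ is positive and sufficiently small. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the plant and the noise bounds, and never on $\varepsilon$, $t$ or the controller. Terms $o(T)$ may depend on the controller and on $\varepsilon$. We use one sufficiently large $k_0$ in all observability and mixing conditions.

**Lemma 5.** *Under Assumptions 2 and 3, $CQ_u=0$, and the pair $(Z_u,\hat H)$ with $\hat H=HQ_u$ is uniformly observable.*

**Proof.** We have $C(t+1)Z(t)=0$ and $ZQ_u=Q_u(t+1)Z_u$ with $Z_u$ invertible. Hence $CQ_u=0$. If $\xi(t+1)=Z_u\xi(t)$, then $x=Q_u\xi$ satisfies $x(t+1)=Ax-B\hat H\xi$ and $Cx=0$. Variation of constants and the observability of $(A,C)$ give $|x(t)|^2\lesssim\sum_{j<k_0}|\hat H\xi(t+j)|^2$. ∎

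The next lemma verifies the assumptions for two classes of plants.

**Lemma 6.** *Let $M=1$.*

*(i) Let the plant be LTI and minimal, with $CB\ne0$, at least one pole and one zero outside the unit circle, and none on it. Put $\pi(s)=\det(sI-A_u)$ and $\pi^\sharp(s)=\det(sI-A_u^{-1})$. Suppose that $\pi$ is not a polynomial in $s^k$ for any $k\ge2$, and that $\pi(\zeta)\ne\pi^\sharp(\zeta)$ at every unstable zero $\zeta$. Then Assumptions 2–4 hold. The two conditions on $\pi$ are generic, and they are automatic if $n=1$.*

*(ii) Let an LTV plant satisfy Assumptions 2 and 3 with $n=1$. If $\sum_{s\le\tau<t}(\log A_u(\tau)^2-c_*)$ is bounded over all $s<t$ for some $c_*>0$, then Assumption 4 holds.*

**Proof.** (i) Assumptions 2 and 3 follow from spectral decomposition and the identity $\det(sI-Z)=s\det(sI-A)\,C(sI-A)^{-1}B$.

The Gramian $W=\sum_{k\ge1}A_u^{-k}B_uB_u'(A_u^{-k})'$ is positive definite and satisfies $A_uWA_u'=W+B_uB_u'$. Inverting this identity gives 4(a), with $P=W^{-1}$ and $q_*=B_u'PB_u/(1+B_u'PB_u)$. In the coordinates (3), $A_c=(A_u')^{-1}$. Therefore
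$$1+q_*G(sI-A_u)^{-1}B_u=\frac{\pi^\sharp(s)}{\pi(s)},\qquad 1-q_*G(sI-A_c)^{-1}B_u=\frac{\pi(s)}{\pi^\sharp(s)} .$$
An eigenvector of $Z$ for an unstable zero $\zeta$ is a multiple of $(\zeta I-A)^{-1}B$. The first identity and the eigenvector test for observability give 4(c).

Since $\pi$ and $\pi^\sharp$ are coprime, $(A_c,B_u,G)$ is minimal. Put $g_j=GA_c^{j-1}B_u$. If some $k\ge2$ divided every $j$ with $g_j\ne0$, then $\pi/\pi^\sharp$, and hence $\pi$, would be a function of $s^k$. So these indices have greatest common divisor one, and every integer from some $j_0$ on is a sum of them. Now
$$\mathcal L^k(X)=A_c^kX(A_c^k)'+q_*(1-q_*)\sum_{j=1}^k\upsilon_{k-j}\,A_c^{j-1}B_uB_u'(A_c^{j-1})',\qquad \upsilon_k=G\mathcal L^k(X)G' .$$
Let $0\ne X\ge0$. By observability, $\upsilon_k>0$ for some $k<n$. Since $\upsilon_k\ge q_*(1-q_*)g_j^2\upsilon_{k-j}$, we get $\upsilon_k>0$ for all $k\ge n+j_0$. By controllability, $\mathcal L^{2n+j_0}(X)>0$. Compactness gives 4(b).

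(ii) Part (a) reads $P(t)=e^{-c_*}A_u^2P(t+1)$, which has a solution bounded above and below. Part (b) is immediate for scalars. Along $x=Q_u\xi$ we have $B_u\hat H\xi(t)=A_ux_u(t)-x_u(t+1)$ and $\hat G\xi=(A_u/B_u)x_u$. Thus $|\hat H\xi(t)|\lesssim|\hat G\xi(t)|+|\hat G\xi(t+1)|$, and Lemma 5 gives (c). ∎

## III. Main Results

Assumptions 2–4 are in force in all lemmas and theorems of this section. For a given controller, put
$$X(t)=E[x_ux_u'],\qquad V(t)=\mathrm{tr}X(t),\qquad U(t)=E[uu'],$$
$$D(t)=q^{-1}E|B_u(u+qGx_u)|^2+E|w_u|^2,\qquad d(t)=\log\big(1+D(t)/V(t)\big).$$
The noise ensures that $X(t)\gtrsim I$. Our first lemma shows that a controller of finite cost is close to the state feedback $-qGx_u$ at most times.

**Lemma 7.** *If $c\le c_*$, then $J_{\rm all}=\infty$. For small $\varepsilon>0$, $J_{\rm all}\gtrsim1/\varepsilon$, and every controller of finite cost satisfies*
$$d(t)-\varepsilon\le\log\frac{V(t+1)}{V(t)}\le d(t),\qquad \sum_{t<T}d(t)\le\varepsilon T+o(T),\qquad E|x(t)|^2\lesssim V(t).\tag{4}$$

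**Proof.** Since $E\gamma^2=1/q$, completing the square gives
$$V(t+1)=E[x_u'A_u'(I-q\Pi)A_ux_u]+D(t).$$
If $c\le c_*$, then $V(t+1)\ge V(t)+D(t)$ by (3). As $D\gtrsim1$, the cost is infinite.

If $\varepsilon>0$, then $e^{-\varepsilon}(I-q_*\Pi)\le I-q\Pi\le I-q_*\Pi$, so
$$e^{-\varepsilon}V(t)+D(t)\le V(t+1)\le V(t)+D(t).$$
This gives $J_{\rm all}\gtrsim1/\varepsilon$ and the first part of (4). Finite cost implies $\log V(T)=o(T)$, and summation gives the second part.

For $s<t$ we have $\sigma^2E|B_uu(s)|^2\le V(s+1)\le e^{\varepsilon(t-s)}V(t)$. Stability of $A_s$ and Minkowski's inequality then give $E|x_s(t)|^2\lesssim V(t)$. ∎

In Lemmas 8–10 the controller is linear and has finite cost. Fix a small $\eta>0$. Let $\nu(t)$ be the number of eigenvalues of $U(t)$ below $\eta\lambda_{\min}(X(t))$, so that $\nu$ counts the nearly silent input directions. Also put
$$\kappa(t)=\log\frac{V(t)^n}{\det X(t)},\qquad \ell(t)=\log(1+V(t)).$$
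Then $1\le V/\lambda_{\min}(X)\le e^\kappa$. Each silent direction wastes almost the full capacity of one channel use.

**Lemma 8.**
$$\log\frac{\det X(t+1)}{\det X(t)}\ge-M\varepsilon+\nu(t)\big(c_*-O(\sqrt\eta)\big).$$
*Consequently,*
$$\sum_{t<T}\nu(t)\le\frac{M\varepsilon T}{c_*-O(\sqrt\eta)}+o(T),\qquad \kappa(t+1)-\kappa(t)\le n\,d(t)+M\varepsilon.\tag{5}$$

**Proof.** Let $\tilde X=A_uXA_u'$. Write $u=FA_ux_u+r$ with $r$ uncorrelated with $x_u$, and set $\Gamma=\tilde X^{-1/2}B_uF\tilde X^{1/2}$. Dropping the contributions of $r$ and $w$ gives
$$\tilde X^{-1/2}X(t+1)\tilde X^{-1/2}\ge(I+\Gamma)(I+\Gamma)'+\sigma^2\Gamma\Gamma' .$$
Let $\mathcal B$ be the range of $\tilde X^{-1/2}B_u$. With respect to $\mathcal B\oplus\mathcal B^\perp$, the matrix $\Gamma$ has first block row $[\Gamma_1\ \Gamma_2]$ and second block row zero. The lower diagonal block of the right side is therefore $I$, and its Schur complement is
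$$R_1=(I+\Gamma_1)(I+\Gamma_1)'+\sigma^2(\Gamma_1\Gamma_1'+\Gamma_2\Gamma_2').$$
For a unit vector $\phi\in\mathcal B$, with $g=|\Gamma_1'\phi|$,
$$\phi'R_1\phi\ge(1-g)^2+\sigma^2g^2\ge e^{-c}.$$
The map $\phi\mapsto a=B_u'\tilde X^{-1/2}\phi$ is a bijection from $\mathcal B$ to $\mathbb R^M$, and
$$g^2\le a'F\tilde XF'a\le a'Ua,\qquad |a|^2\lesssim1/\lambda_{\min}(X).$$
Hence $g^2\lesssim\eta$ on a $\nu$-dimensional subspace of $\mathcal B$. By the Courant–Fischer theorem, $\det R_1\ge e^{-c(M-\nu)}(1-O(\sqrt\eta))^{2\nu}$. Since $\det\tilde X=e^{Mc_*}\det X$, the first claim follows. Summing it gives the first part of (5), and combining it with (4) gives the second. ∎

Next we measure the information that a linear controller can collect about the zero dynamics.

**Lemma 9.** *There are matrices $R(t)\gtrsim I+U(t)$ and $\Sigma(t)$ such that*
$$\Sigma(t+1)=Z_u(\Sigma^{-1}+\hat H'R^{-1}\hat H)^{-1}Z_u',\qquad I\lesssim\Sigma(t)\lesssim V(t)I,\qquad \mathrm{tr}(\hat G\Sigma\hat G')\lesssim D(t).\tag{6}$$
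*The quantity $\iota(t)=\log\det(I+R^{-1}\hat H\Sigma\hat H')$ satisfies*
$$\sum_{t<T}\iota(t)=2\Lambda_zT+o(T),\tag{7}$$
$$\sum_{s\le\tau<t}\iota(\tau)\le m\,\ell(s)+O(t-s)\qquad(s<t),\tag{8}$$
$$\iota(t)\le\nu(t)\ell(t)+M\kappa(t)+M\log(1/\eta)+O(1).\tag{9}$$

**Proof.** Let a zero mean vector $\vartheta$ have covariance $W>0$, and let $F$ have full column rank. Then $\vartheta_1=(F'W^{-1}F)^{-1}F'W^{-1}\vartheta$ has covariance $(F'W^{-1}F)^{-1}$ and is uncorrelated with $\vartheta-F\vartheta_1$. In this way write
$$x(0)=Q_u(0)\xi(0)+\bar x,\qquad w(t)=B(t)w_1(t)+\bar w(t).$$
Let $\omega=w_1+\Delta u$, whose covariance $R(t)$ satisfies $R\gtrsim I+U$. The vectors $\xi(0)$, $\bar x$, $\omega(t)$, $\bar w(t)$, $v(t)$, $t\ge0$, are mutually uncorrelated. Define
$$\xi(t+1)=Z_u\xi(t),\qquad \tilde y(t)=\hat H\xi(t)+\omega(t).$$
Let $\mathcal H_t$ be the closed linear span of the components of $\bar x$, of all $\bar w(s)$ and $v(s)$, and of $\tilde y(0),\dots,\tilde y(t-1)$.

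We claim that $x(t)-Q_u\xi(t)$ has components in $\mathcal H_t$. This holds at $t=0$. Suppose it holds up to time $t$. Then $y(0),\dots,y(t)$ have components in $\mathcal H_t$, because $CQ_u=0$. By linearity of the controller, so does $u(t)$. The claim at $t+1$ now follows from
$$x(t+1)-Q_u(t+1)\xi(t+1)=A(x-Q_u\xi)+Bu+B\tilde y+\bar w .$$

Let $\Sigma(t)$ be the error covariance of the orthogonal projection of $\xi(t)$ on $\mathcal H_t$. The recursion in (6) is the Kalman recursion for the observations $\tilde y$. The projection error of $x(t)$ has covariance $Q_u\Sigma Q_u'$. With (4), this gives $\Sigma\lesssim VI$. As $u(t)$ has components in $\mathcal H_t$, it also gives $E|u+qGx_u|^2\ge q^2\mathrm{tr}(\hat G\Sigma\hat G')$. Finally, $R^{-1}\lesssim I$ and $Z_u$ is antistable, so the recursion keeps $\Sigma^{-1}$ bounded. This proves (6).

Taking determinants yields
$$\iota(t)=2\log|\det Z_u(t)|+\log\det\Sigma(t)-\log\det\Sigma(t+1),$$
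and summation gives (7) and (8).

If $U_1,\dots,U_M$ are the eigenvalues of $U(t)$, then (6) gives
$$\iota(t)\le\sum_j\log\Big(1+\frac{V}{1+U_j}\Big)+O(1).$$
Each of the $\nu$ small eigenvalues contributes at most $\ell$. Each of the others contributes at most $\log(1+e^\kappa/\eta)$. This proves (9). ∎

Call a time $t\ge k_0$ *regular* if $d(\tau)\le\delta$ whenever $|\tau-t|\le k_0$. The constant $\delta$ is fixed in the next lemma, which shows that little information is collected at regular times.

**Lemma 10.** *There is $\delta>0$, depending only on the plant, such that at every regular time*
$$\kappa(t)\lesssim1,\qquad \iota(t)\lesssim\sum_{j<k_0}d(t+j).$$

**Proof.** Let $|\tau-t|\le k_0$. For small $\delta$ and $\varepsilon$, (4) shows that $V(\tau)$ is within a factor two of $V(t)$. Also $D(\tau)\le2d(\tau)V(\tau)$. Hence $u+qGx_u$ and $w_u$ have second moments $O(\delta V(t))$. By the Cauchy–Schwarz inequality,
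$$\|X(\tau+1)-\mathcal L_\tau(X(\tau))\|+\|U(\tau)-q^2GX(\tau)G'\|\lesssim(\sqrt\delta+\varepsilon)V(t).$$
Iterate over $k_0$ steps and apply Assumption 4(b). For small $\delta$ and $\varepsilon$ we obtain
$$X(\tau)\gtrsim V(t)I,\qquad U(\tau)\gtrsim V(t)I\qquad(t\le\tau\le t+k_0).$$
In particular, $\kappa(t)\lesssim1$.

For these $\tau$ we have $\hat H'R^{-1}\hat H\lesssim I/V(t)\lesssim\Sigma(\tau)^{-1}$. Thus $\Sigma(\tau+1)\gtrsim Z_u\Sigma(\tau)Z_u'$. Assumption 4(c) and (6) now give
$$\mathrm{tr}\,\Sigma(t)\lesssim\sum_{j<k_0}\mathrm{tr}(\hat G\Sigma\hat G')(t+j)\lesssim V(t)\sum_{j<k_0}d(t+j).$$
Finally, $\iota(t)\le\mathrm{tr}(R^{-1}\hat H\Sigma\hat H')\lesssim\mathrm{tr}\,\Sigma(t)/V(t)$. ∎

We can now prove the limitation on linear control.

**Theorem 11.** $\displaystyle\liminf_{\varepsilon\downarrow0}\ \varepsilon\log J_{\rm lin}\ge4\Lambda_p\Lambda_z/M^2$.

**Proof.** Take a linear controller of finite cost $J$. Fix $g$ larger than $\kappa(0)$ and larger than the bound on $\kappa$ in Lemma 10. An *excursion* is a maximal subinterval of $[0,T)$ on which $\kappa>g$, provided that $\kappa>2g$ somewhere in it.

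Each excursion requires a separate increase of $\kappa$ by at least $g$. By (4) and (5), there are at most $(n+M)\varepsilon T/g+o(T)$ excursions. By (4), the number of nonregular times is at most $O(\varepsilon T)+o(T)$. Every time in an excursion is nonregular.

We split the sum in (7) into three parts.

1. Regular times contribute $O(\varepsilon T)+o(T)$, by Lemma 10 and (4).
2. An excursion starting at $s$ contributes at most $m\ell(s)$ plus a constant times its length, by (8).
3. Every other time is nonregular and has $\kappa\le2g$. By (9), it contributes at most $\nu(t)\ell(t)+O_{g,\eta}(1)$.

Here $O_{g,\eta}$ allows the constant to depend on $g$ and $\eta$. Let $a(t)=\nu(t)+m$ if an excursion starts at $t$, and $a(t)=\nu(t)$ otherwise. We have shown that
$$2\Lambda_zT\le\sum_{t<T}a(t)\ell(t)+O_{g,\eta}(\varepsilon T)+o(T).$$
By (5) and the count of excursions,
$$\sum_{t<T}a(t)\le b_{g,\eta}\,\varepsilon T+o(T),\qquad b_{g,\eta}=\frac M{c_*-O(\sqrt\eta)}+\frac{m(n+M)}g .$$
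Now use $a(t)\le M+m$ and the elementary bound
$$\ell(t)\le\log\frac{1+J}\varepsilon+\varepsilon\,\frac{1+V(t)}{1+J}.$$
Dividing by $T$ and letting $T\to\infty$ gives
$$2\Lambda_z\le b_{g,\eta}\,\varepsilon\log\frac{1+J}\varepsilon+O_{g,\eta}(\varepsilon).$$
The constants do not depend on the controller. Hence $\liminf\varepsilon\log J_{\rm lin}\ge2\Lambda_z/b_{g,\eta}$. Let $g\to\infty$ and $\eta\to0$, and use $c_*=2\Lambda_p/M$. ∎

To attain this bound, we switch off individual inputs at scheduled times. The construction rests on two consequences of (2):
$$x(t+1)=Zx(t)+By(t+1)+(I-BC(t+1))w(t)-Bv(t+1),\tag{10}$$
$$y(t+1)=Hx(t)+\gamma(t)u(t)+C(t+1)w(t)+v(t+1).\tag{11}$$
The channel gain is absent from (10). It is also absent from row $j$ of (11) when $u_j(t)=0$.

**Lemma 12.** *Fix $z_1>2\Lambda_z$. For every sufficiently small $f>0$ there are deterministic sets $S(t)\subset\{1,\dots,M\}$ with*
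$$\sum_{s\le\tau<t}|S(\tau)|\le f(t-s)+m+1\qquad(0\le s<t),\tag{12}$$
*and a linear observer with the following property. If $u_j(t)=0$ whenever $j\in S(t)$, then $E|x(t)-\hat x(t)|^2\lesssim e^{z_1/f}$. The implied constant may depend on $z_1$.*

**Proof.** Choose $\beta\in(1,2)$ with $2\Lambda_z+2m\log\beta<z_1$, and let $\Theta=e^{z_1/f}$. Denote the rows of $H$ and $\hat H$ by $H_j$ and $\hat H_j$.

Set $Y(0)=I$. At time $t$, start from $Y=Y(t)$ and examine $j=1,\dots,M$ in turn. If $\hat H_jY^{-1}\hat H_j'>\Theta$, put $j$ in $S(t)$ and add $\hat H_j'\hat H_j$ to $Y$. Call the final matrix $Y_+(t)$, and set
$$Y(t+1)=\beta^{-2}(Z_u^{-1})'Y_+(t)Z_u^{-1}.$$

Antistability gives $Y(t)\lesssim I$. Whether or not $j$ is selected, $Y_+\ge\hat H_j'\hat H_j/\Theta$. Thus $Y_+\ge\hat H'\hat H/(M\Theta)$. Propagate this inequality from each of the times $t-k_0,\dots,t-1$ to time $t$ and average. Lemma 5 gives $Y(t)\gtrsim I/\Theta$. For $t<k_0$ the same bound follows from $Y(0)=I$.

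Each selection multiplies the determinant by more than $\Theta$. Therefore
$$\log\Theta\sum_{s\le\tau<t}|S(\tau)|\le\sum_{s\le\tau<t}\big(2\log|\det Z_u(\tau)|+2m\log\beta\big)+m\log\Theta+O(1).$$
By Assumption 3, the sum on the right is at most $z_1(t-s)$ plus a constant. This proves (12) for small $f$.

The observer is $\hat x(0)=0$ and
$$\hat x(t+1)=Z\Big[\hat x+Q_uY_+^{-1}\sum_{j\in S(t)}\hat H_j'\big(y_j(t+1)-H_j\hat x\big)\Big]+By(t+1).$$
Write $x-\hat x=Q_u\tilde x_1+Q_s\tilde x_2$. By (10), $\tilde x_2$ obeys the stable dynamics $Z_s$ driven by noise, so its second moment is bounded. By (10) and (11),
$$\tilde x_1(t+1)=Z_uY_+^{-1}\Big[Y(t)\tilde x_1-\sum_{j\in S(t)}\hat H_j'\varsigma_j\Big]+\varsigma_0 ,$$
where the $\varsigma_j$ are bounded linear combinations of $\tilde x_2(t)$, $w(t)$ and $v(t+1)$.

We have $YY_+^{-1}Y\le Y$, and $\hat H_jY_+^{-1}\hat H_j'\le1$ for $j\in S(t)$. By Minkowski's inequality, $h(t)=(E[\tilde x_1'Y(t)\tilde x_1])^{1/2}$ therefore satisfies $h(t+1)\le\beta^{-1}h(t)+O(1)$. So $h$ is bounded, and $E|\tilde x_1|^2\lesssim\Theta$. ∎

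Let $B_a(t)$ consist of the columns of $B_u(t)$ with indices outside $S(t)$. The Riccati map for these inputs is
$$\mathcal F_t(P)=A_u'\big[P-qPB_a(B_a'PB_a)^{-1}B_a'P\big]A_u ,$$
the second term being absent if no column remains. By (3),
$$\det\mathcal F_t(P)=e^{-M\varepsilon+c|S(t)|}\det P.\tag{13}$$
The next lemma shows that this determinant governs every direction.

**Lemma 13.** *If (12) holds and $f,\varepsilon$ are sufficiently small, there are $P_t>0$, $t\ge0$, with $P_t=\mathcal F_t(P_{t+1})$ and $\lambda_{\max}(P_t)\lesssim\lambda_{\min}(P_t)$.*

**Proof.** Let $\chi(P)=\log\lambda_{\max}(P)-\frac1n\log\det P$. The condition number of $P$ is at most $e^{n\chi(P)}$.

By (13) and $M\le n$, one application of $\mathcal F_t$ raises $-\frac1n\log\det P$ by at most $\varepsilon$. By (3), it raises $\log\lambda_{\max}$ by at most $c_*$.

If $S(t)$ is empty, then $\mathcal F_t(P)\le\mathcal L_t^*(P)$. Indeed, $\mathcal F_t(P)$ decreases with $q$. At $q=q_*$ it is the minimum over $K$ of $E[(A_u+\gamma B_uK)'P(A_u+\gamma B_uK)]$, and $K=-q_*G$ gives $\mathcal L_t^*(P)$. Since $\mathcal L_t^*(I)=I$, such a step does not raise $\lambda_{\max}$.

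Consider $k_0$ consecutive steps of this kind, applied to $P$ with $\lambda_{\max}(P)=1$ and $\chi(P)\ge1$. Then $\mathrm{tr}(I-P)\ge1-e^{-1}>1/2$. The adjoint form of Assumption 4(b), applied to $I-P$, shows that the result is at most $(1-\alpha/2)I$.

Put $b=(m+2)c_*+1$, choose an integer $r\ge2b/\alpha$, and let $L=(r+m+2)k_0$. Suppose $fL\le1$ and $\varepsilon L\le1$. By (12), a window of $L$ steps contains at most $m+2$ times with $S(t)\ne\emptyset$. It therefore contains $r$ disjoint blocks of length $k_0$ with no such time.

The increases described above total at most $b$ over the window. If $\chi\ge1$ throughout, the $r$ blocks cancel them. Otherwise $\chi\le1+b$ after the window. Hence the backward iteration started from $I$ at any time $T$ keeps $\chi\le1+2b$.

Scale each such solution to have determinant one at time $0$. By (13), its values at any fixed time lie in a compact set of positive definite matrices. A diagonal subsequence as $T\to\infty$ gives $P_t$. ∎

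The first main result follows.

**Theorem 14.** *Under Assumptions 2–4, $J_{\rm lin}$ is finite if and only if $c>c_*=2\Lambda_p/M$, and*
$$\lim_{c\downarrow c_*}(c-c_*)\log J_{\rm lin}=\frac{4\Lambda_p\Lambda_z}{M^2}.$$
*Linear controllers of order $N$ achieve this rate, even if the cost is replaced by $\sup_tE|x(t)|^2$.*

**Proof.** Fix $z_1>2\Lambda_z$ and $\theta\in(0,1)$. Constants in this proof may depend on both. Apply Lemmas 12 and 13 with $f=(1-\theta)M\varepsilon/c$. By (12), (13) and Lemma 13,
$$\lambda_{\max}(P_s)\lesssim e^{-\theta M\varepsilon(t-s)/n}\lambda_{\min}(P_t)\qquad(s\le t).\tag{14}$$
Let $u=K(t)\hat x_u$. The rows of $K$ indexed by $S(t)$ are zero, and the others form the matrix $-q(B_a'P_{t+1}B_a)^{-1}B_a'P_{t+1}A_u$. These gains are bounded by Lemma 13.

Completing the square and using Lemma 12, we get
$$E[x_u(t+1)'P_{t+1}x_u(t+1)]\le E[x_u(t)'P_tx_u(t)]+O(e^{z_1/f})\,\lambda_{\max}(P_{t+1}).$$
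Summation and (14) give $E|x_u(t)|^2\lesssim e^{z_1/f}/\varepsilon$ for all $t$. The same bound follows for $u$, and then for $x_s$. Thus
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon\log\sup_tE|x(t)|^2\le\frac{z_1c_*}{(1-\theta)M}.$$
Let $z_1\downarrow2\Lambda_z$ and $\theta\downarrow0$. Together with Theorem 11, this proves the limit.

Under a fixed linear controller, $x$ and $u$ are fixed linear combinations of $x(0)$, the noises, and the uncorrelated terms $\Delta(s)u(s)$. By induction, their second moments are nondecreasing in $\sigma^2$. So finiteness for small $\varepsilon$ extends to all $c>c_*$. Lemma 7 covers $c\le c_*$. ∎

**Remark 15.** The constant has a simple meaning. The zero dynamics increase the log-determinant of the estimation error covariance by $2\Lambda_z$ per step. Silencing one input removes about $\log J$ of this and wastes capacity $c_*$. The spare capacity per step is $M\varepsilon$. Balancing the two gives $M\varepsilon\approx2\Lambda_zc_*/\log J$.

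We turn to nonlinear controllers. For $\rho>0$, call the channel *$\rho$-nondegenerate* if
$$E|1-q\gamma|\le(1-\rho)\sqrt{1-q}.\tag{15}$$
Since $E(1-q\gamma)^2=1-q$, this holds for some $\rho>0$ unless $|1-q\gamma|$ is constant. For erasure channels with $c>c_*$ it holds with $1-\rho=e^{-c_*/2}$. By continuity, it holds uniformly near $c_*$ when $\Delta/\sigma$ has a fixed law that is not supported on two points.

Under (15), the first moment of the ideal state feedback loop decays at a rate that does not vanish at the threshold.

**Lemma 16.** *Assume (15). Let $x^\circ$ solve (2) with $w=0$ and $u=-qGx_u^\circ$, starting from a deterministic $x^\circ(t)$. Then*
$$E|x^\circ(t+k)|^2\lesssim e^{-a\varepsilon k}|x^\circ(t)|^2,\qquad E|x^\circ(t+k)|\lesssim e^{-ak}|x^\circ(t)|,$$
*where $a>0$ and the implied constants depend only on the plant and $\rho$.*

**Proof.** Write $x_j=x_u^\circ(t+j)$, so that $x_{j+1}=(I-q\gamma\Pi)A_ux_j$. Let $\psi=(1-q\gamma)^2/(1-q)$, which has mean one. Let $s_j=e^{-c_*}|\Pi A_ux_j|^2/|x_j|^2\in[0,1]$, with $s_j=0$ if $x_j=0$. By (3),
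$$E\big[|x_{j+1}|^2\,\big|\,x_j\big]=\big(1-(1-e^{-\varepsilon})s_j\big)|x_j|^2,\qquad |x_{j+1}|\le\sqrt{1-s_j+s_j\psi}\;|x_j|.$$
For $s\in[0,1]$ we have $|\sqrt{1-s+s\psi}-1|\ge\frac s2|\sqrt\psi-1|$. Hence
$$1-E\sqrt{1-s+s\psi}=\tfrac12E\big(\sqrt{1-s+s\psi}-1\big)^2\ge\tfrac{s^2}4\big(1-E\sqrt\psi\big)\ge\tfrac{\rho s^2}4 .$$
In particular, both moments of $x_j$ are nonincreasing.

Choose $k_1$ such that $k_1$ steps of $A_u$ expand every vector by at least a factor two. Variation of constants gives
$$2|x_0|\le E|x_{k_1}|+O(1)\sum_{j<k_1}E\big[\sqrt{s_j}\,|x_j|\big].$$
The last sum is therefore $\gtrsim|x_0|$. By Hölder's inequality,
$$\sum_{j<k_1}E[s_j|x_j|^2]\gtrsim|x_0|^2,\qquad \sum_{j<k_1}E[s_j^2|x_j|]\gtrsim|x_0|.$$
Over $k_1$ steps, the second moment thus loses a fraction $\gtrsim\varepsilon$, and the first moment loses a fraction $\gtrsim\rho$. Iteration proves both bounds for $x_u^\circ$. Stability of $A_s$ and Minkowski's inequality extend them to $x^\circ$, with a smaller $a$. ∎

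The second main result lets the time between silences depend on the size of the state.

**Theorem 17.** *Let Assumptions 2–4 hold, let $w$ and $v$ have bounded fourth moments, and fix $\rho>0$. There is $p_0<\infty$ such that, for all $\rho$-nondegenerate channels with $\varepsilon=c-c_*>0$ sufficiently small,*
$$\varepsilon^{-1}\lesssim J_{\rm all}\lesssim\varepsilon^{-p_0-1},$$
*with constants that may depend on $\rho$. Consequently, over these channels,*
$$\frac{J_{\rm lin}}{J_{\rm all}}=\exp\Big(\frac{4\Lambda_p\Lambda_z+o(1)}{M^2\varepsilon}\Big)\qquad(\varepsilon\downarrow0).$$

**Proof.** The lower bound is in Lemma 7, and the last claim follows from the bounds and Theorem 14. It remains to construct the controller.

If $u=0$ on $[t-k_0,t)$, uniform observability gives a least squares estimate of $x(t)$ from the outputs on that interval. Its error is a bounded linear combination of the noises on the interval.

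Set $u=0$ until $t_0=k_0$. At time $t_i$, let $\hat x(t_i)$ be this least squares estimate, and put
$$r_i=3+|\hat x(t_i)|^2,\qquad L_i=\lceil b\log r_i\rceil,\qquad t_{i+1}=t_i+L_i+k_0,$$
where $b>0$ is chosen below. For $L_i$ steps use
$$u=-qG\hat x_u,\qquad \hat x(t+1)=Z\hat x(t)+By(t+1).$$
Then set $u=0$ for $k_0$ steps. We call $[t_i,t_{i+1})$ round $i$.

Let $E_i$ denote expectation given $x(0)$ and all noises and gains before $t_i$. These determine $t_{i+1}$. Hence the errors $\tilde x_i=x(t_i)-\hat x(t_i)$ have bounded fourth moments.

Let $x^\circ$ start from $\hat x(t_i)$, follow the ideal loop of Lemma 16 for $L_i$ steps with the actual channel gains, and then follow $A$ for $k_0$ steps. By (10), the pair $(x-\hat x,\ x-x^\circ)$ obeys a linear recursion driven by the noises during the first $L_i$ steps. Afterwards $x-x^\circ$ does so alone. The coefficients at each step are independent of the past and have bounded second moments. So, for a constant $b_1>1$,
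$$E_i|x(t_i+k)-x^\circ(t_i+k)|^2\le b_1^{k+1}(1+|\tilde x_i|^2),\qquad0\le k\le L_i+k_0 .$$
Choose $b$ so that $b\log b_1\le1/4$ and $\lambda:=ab\le1$. The right side is then $O(N_i)$, where
$$N_i=r_i^{1/4}(1+|\tilde x_i|^2)\le r_i^{1/2}+(1+|\tilde x_i|^2)^2 .$$
With $h_i=|x^\circ(t_{i+1})|$, we can therefore write $r_{i+1}\le2h_i^2+\zeta_i$, where $\zeta_i\ge0$ and, by Lemma 16,
$$E_i\zeta_i\lesssim N_i,\qquad E_ih_i^2\lesssim r_i^{1-\lambda\varepsilon},\qquad E_ih_i\lesssim r_i^{1/2-\lambda}.\tag{16}$$

Let $\varphi(r)=r/(\log r)^{p_0}$ for $r\ge3$. If $r_{i+1}\ge r_i^{1+\lambda}$, then
$$\varphi(r_{i+1})\le\frac{2h_i^2}{((1+\lambda)\log r_i)^{p_0}}+\zeta_i .$$
Otherwise,
$$\varphi(r_{i+1})\le r_{i+1}\le\min(2h_i^2,r_i^{1+\lambda})+\zeta_i\le\sqrt2\,h_i\,r_i^{(1+\lambda)/2}+\zeta_i .$$
By (16), for a constant $b_2$ independent of $p_0$,
$$E_i\varphi(r_{i+1})\le b_2(1+\lambda)^{-p_0}\varphi(r_i)+O\big(r_i^{1-\lambda/2}+(1+|\tilde x_i|^2)^2\big).$$
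Fix $p_0>0$ with $b_2(1+\lambda)^{-p_0}\le1/4$. Since $r^{1-\lambda/2}=o(\varphi(r))$ as $r\to\infty$, we obtain $E\varphi(r_{i+1})\le\frac12E\varphi(r_i)+O(1)$. Thus $E\varphi(r_i)$ is bounded uniformly in $i$ and $\varepsilon$.

Now $r^{1-\lambda\varepsilon}\le(p_0/(\lambda\varepsilon))^{p_0}\varphi(r)$. With (16), this gives $Er_i\lesssim\varepsilon^{-p_0}$. By Lemma 16, the cost of round $i$ satisfies
$$E_i\sum_{t_i\le t<t_{i+1}}|x(t)|^2\lesssim\frac{r_i}\varepsilon+(L_i+k_0)N_i\lesssim\frac{r_i}\varepsilon+(1+|\tilde x_i|^2)^2 .$$
Its expectation is $O(\varepsilon^{-p_0-1})$. The first $T$ rounds cover $[k_0,T)$, so $J\lesssim\varepsilon^{-p_0-1}$. ∎

**Remark 18.** Assumption 4(c) cannot be removed from Theorem 14. Take a single-input LTI plant whose unstable poles are $2$ and $3$, and whose only unstable zero is $7/5$. Then $\pi(7/5)=\pi^\sharp(7/5)$, so $\hat G=0$. The observer $\hat x(t+1)=Z\hat x+By(t+1)$ then reproduces $Gx_u$ up to an error of bounded variance. The second moment bound of Lemma 16 uses neither 4(c) nor (15), and with Minkowski's inequality it gives $J_{\rm lin}\lesssim\varepsilon^{-2}$.

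## IV. Examples

In these examples the noises are Gaussian and the channel is an erasure channel with non-erasure probability $p$. Its capacity is $c=-\log(1-p)$.

### A. Example 1

Let
$$A=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad C=\begin{pmatrix}-\tfrac12&\tfrac32\end{pmatrix}.$$
The transfer function is $(s-3)/(s(s-2))$. Lemma 6(i) applies, with $\Lambda_p=\log2$, $\Lambda_z=\log3$ and critical probability $3/4$.

By [1], an LTI controller can stabilize this plant in mean square exactly when $p/(1-p)$ exceeds the least squared $H_2$ norm of the complementary sensitivity. That function must equal $1$ at $2$ and vanish at $3$ and $\infty$. Its least squared norm is $(2^2-1)\big(\frac{2\cdot3-1}{3-2}\big)^2=75$; see also [10]. The three controller classes compare as follows.

| Controllers | Stabilization requires | Optimal cost as $p\downarrow3/4$ |
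|---|---|---|
| LTI | $p>75/76$ | no stabilizing controller |
| Linear time varying | $p>3/4$ | $\exp\Big(\dfrac{\log2\,\log3+o(1)}{p-3/4}\Big)$ |
| Nonlinear | $p>3/4$ | at most a power of $1/(p-3/4)$ |

### B. Example 2

In Example 1, replace the entry $2$ of $A$ by $a(t)=\pm2e^{2\cos t}$, with any known sequence of signs. Then $Q_u=(3,1)'$, $Q_s=(0,1)'$, $Z_u=\frac32a(t)$ and $Z_s=0$. The frozen-time pole and zero cross the unit circle infinitely often.

The partial sums of $\cos t$ are bounded, so Assumptions 2 and 3 hold and Lemma 6(ii) applies. The exponents are again $\log2$ and $\log3$. The last two rows of the table are therefore unchanged.

### C. Example 3

For a plant with two inputs, let $e_1,e_2,e_3$ be the standard basis and take
$$\Omega=\frac13\begin{pmatrix}1&2&2\\2&1&-2\\-2&2&-1\end{pmatrix},\qquad A=\mathrm{diag}(1,2,2)\,\Omega,\qquad B=(e_2\ \ e_3),\qquad C=\begin{pmatrix}-4&1&0\\0&0&1\end{pmatrix}.$$
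The matrix $\Omega$ is orthogonal and has $e_1$ as a cyclic vector. We have $|Ax|\ge|x|$, with equality only if $\Omega x$ is parallel to $e_1$. No eigenvector of $A$ has this property, so $A$ is antistable. Assumption 4(a) holds with $P=I$ and $c_*=\log4$.

The kernel of $C$ is spanned by $x_0=(1,4,0)'$, and $Ax_0=(3,4,4)'$. Hence the plant is observable, its only zero is $3$, and $Gx_0=(4,4)'\ne0$ gives 4(c).

The range of $\mathcal L^k(xx')$ is spanned by the images of $x$ under products of $k$ factors from $\{\Omega,\ e_1e_1'\Omega\}$. Within three factors, any $x\ne0$ can be sent to a nonzero multiple of $e_1$. It can be kept there because $\Omega_{11}\ne0$. As $e_1$ is cyclic, 4(b) holds with $k_0=5$. Theorem 14 gives
$$\lim_{p\downarrow3/4}(p-\tfrac34)\log J_{\rm lin}=\tfrac12\log2\,\log3 .$$

## V. Conclusions

For square plants of relative degree one that satisfy Assumptions 2–4, the positive Lyapunov exponents of the plant fix the stabilization threshold. Together with those of the zero dynamics, they also fix the exact exponential rate at which the optimal linear cost diverges there. For nondegenerate channels and noises with bounded fourth moments, nonlinear control reduces the divergence to a polynomial one.

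We have not determined the optimal polynomial exponent. For $M>1$, Assumption 4 must be checked for the plant at hand, and we do not claim that it is generic. Plants of higher relative degree and non-square plants are not covered.
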